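\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}\ }
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\snr}[1]{\textnormal{SNR}[#1]}
\DeclareMathOperator{\im}{Im}

\title{How Much Fringe Is Best?\\ Link Prediction Accuracy in Small-World Lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network recorded from the viewpoint of a few core nodes also contains a fringe of their outside contacts. Benson and Kleinberg showed that this fringe can harm link prediction by common neighbors: in the one-dimensional small-world lattice with exponent $\alpha=1$, a signal-to-noise ratio (SNR) eventually falls as fringe is added.

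We prove this for the accuracy of the prediction itself, in every dimension $k$ and for every exponent $\alpha\ge k/2-1$. (For $\alpha<1$, the candidate links must exceed a constant length.) The threshold is sharp, and below $k/2-2$ the fringe makes the prediction asymptotically always right or always wrong, according to an explicit sign. For $\alpha>k/2$ we also find the optimal amount of fringe to first order. In the original model with a core of radius $c$, it has order $c^{3/2}/\sqrt{\log c}$, whereas maximizing the SNR selects $O(c)$ and does worse than keeping everything. Finally, we remove the hypothesis from Benson and Kleinberg's conditional result that the SNR has an interior optimum.
\end{abstract}

\section{Introduction}

Many network datasets are logs kept by one organization. The log covers every interaction of the organization's members, the \emph{core}, and so it reveals a surrounding \emph{fringe} of outsiders who are seen only through their links to the core~\cite{BK18}. An analyst who wants to predict links inside the core has to decide how many of these outsiders to keep.

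Benson and Kleinberg~\cite{BK19} found that keeping all of them is often a mistake on real data, and they gave an explanation in a small-world lattice~\cite{K00,WS98}. The nodes are the integers, two nodes at distance $r$ are linked with probability $1/r$, and the core is an interval. An algorithm must say which of two core pairs is more likely to be linked. It uses the difference $Z_d$ of their numbers of common neighbors within distance $d$ of the core. Their main theorem states that the signal-to-noise ratio $\snr{Z_d}$, which has a positive limit, is larger at some finite $D$ than at every $d>D$. They deduce that an intermediate $d$ maximizes the SNR provided that $\snr{Z_0}<\snr{Z_1}$, an inequality that they check numerically in examples.

The SNR, however, gives only a lower bound on the chance of success, and a falling lower bound does not show that predictions get worse. The theorem also concerns a single dimension and a single exponent, and it does not locate the optimum.

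\head{The present work: Accuracy as a function of the fringe.}
We study the probability $A_d$ that the algorithm answers correctly when it breaks ties with a fair coin, as in the usual AUC measure~\cite{LZ11}. Our lattice is $\Z^k$, with link probability $r^{-\alpha}$. Theorem~\ref{thm:main} shows that $A_d$ and the SNR are both eventually strictly decreasing whenever $\alpha\ge k/2-1$. This contains the theorem of~\cite{BK19} and covers the navigable exponent $\alpha=k$ of~\cite{K00} in every dimension. Theorem~\ref{thm:below} describes the smaller exponents. Table~\ref{tab:regimes} collects the outcomes.

\begin{table}[ht]
\centering
\caption{Accuracy as $d\to\infty$, under assumption~\eqref{eq:assume}. The constant $K$ in~\eqref{eq:K} depends on the candidate pairs. In the last three rows it can have either sign, and we take $K\neq0$.}
\label{tab:regimes}
\begin{tabular}{ll}
\toprule
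Exponent & Behavior of $A_d$ for large $d$\\
\midrule
$\alpha>k/2$ & strictly decreases to a limit above $1/2$\\
$k/2-1\le\alpha\le k/2$ & strictly decreases to $1/2$\\
$k/2-2<\alpha<k/2-1$ & strictly decreases ($K>0$) or increases ($K<0$) to $1/2$\\
$\alpha=k/2-2$ & converges to an explicit Gaussian probability\\
$\alpha<k/2-2$ & converges to $1$ ($K>0$) or to $0$ ($K<0$)\\
\bottomrule
\end{tabular}
\end{table}

\head{Where is the optimum?}
For $\alpha>k/2$ and candidate pairs whose lengths are proportional to the core radius $c$, Theorem~\ref{thm:opt} gives the best $d$ up to a factor $1+o(1)$. It is finite, but it grows faster than $c$. The SNR points to a much smaller fringe, one that is less accurate than the entire fringe. In the model of~\cite{BK19}, we also prove that $\snr{Z_0}<\snr{Z_1}$ always holds (Theorem~\ref{thm:first}).

The main difficulty arises for $\alpha>k/2$, where the counts stay bounded and no normal approximation applies. A distant node is about equally likely to add $+1$ or $-1$ to $Z_d$, so it hurts if the correct pair leads by one more often than it trails by one. A positive mean does not imply this. We derive it from a sign condition on the argument of the characteristic function, and we verify that condition by a rearrangement inequality on the lattice.

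\section{Small-world lattice analysis}

Fix $k\ge1$ and $\alpha>0$. For $s\in\Z^k$, put $f(s)=|s|^{-\alpha}$ in the Euclidean norm, with $f(0)=0$. Each edge $\{s,s'\}$ is present independently with probability $f(s-s')$. We identify the integer $x$ with the point $(x,0,\dots,0)$ and call the set of these points the \emph{axis}. For integers $d\ge0$, let
\[
V_d=\{s\in\Z^k:|s|\le R\},\qquad R=c+d.
\]
The core is $V_0$. As in~\cite{BK19}, the candidate pairs $\{u,v\}$ and $\{w,z\}$ consist of integers with
\[
u=-c<v<w<z=c,\qquad 2\le a<b,\qquad\text{where } a=v-u,\quad b=z-w .
\]
Write $g=w-v$, so that $a+b+g=2c$. Throughout, we assume that
\begin{equation}\label{eq:assume}
\alpha\ge1\qquad\text{or}\qquad a^\alpha\ge3 .
\end{equation}

A node $s$ is a common neighbor of the first pair with probability $p_s=f(s-u)f(s-v)$, and of the second with probability $q_s=f(s-w)f(s-z)$. Let $X_d$ and $Y_d$ count these common neighbors in $V_d$. The difference $Z_d=X_d-Y_d$ has mean $\mu_d$ and variance $\sigma_d^2$, and $\snr{Z_d}=\mu_d/\sigma_d$. We set
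\[
\delta_d=\mu_{d+1}-\mu_d,\qquad \eta_d=\sigma^2_{d+1}-\sigma^2_d,\qquad \gamma=k-2\alpha .
\]
When $\gamma<0$, the $p_s$ and $q_s$ are summable, and we also allow $d=\infty$.

\head{Accuracy.}
For an integer random variable $Z$, let $A(Z)=\Pr[Z>0]+\frac12\Pr[Z=0]$. Since $\{u,v\}$ is the likelier edge, the algorithm is correct with probability $A_d=A(Z_d)$. Write $P_j=\Pr[Z=j]$. If $U\in\{-1,0,1\}$ is independent of $Z$, then
\begin{equation}\label{eq:step}
2\bigl(A(Z+U)-A(Z)\bigr)=\Pr[U=1]\,(P_0+P_{-1})-\Pr[U=-1]\,(P_0+P_1).
\end{equation}

\subsection{Comparing the two counts}

The counts $X_d$ and $Y_d$ are dependent, because both involve the four edges joining one pair to the other. Their difference nevertheless has a product structure.

\begin{lemma}[Independent representation]\label{lem:indep}
There are $p_*>q_*$ in $[0,1]$ such that $Z_d$ has the law of $\sum_i(\xi_i-\xi_i')$. Here $i$ ranges over $\{*\}\cup(V_d\setminus\{u,v,w,z\})$, and the $\xi_i,\xi'_i$ are independent Bernoulli variables with means $p_i,q_i$.
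\end{lemma}
\begin{proof}
Let $E_1,E_2,E_3,E_4$ indicate the edges $\{u,w\},\{v,z\},\{v,w\},\{u,z\}$, and let $e_1,\dots,e_4$ be their means. The nodes $u,v,w,z$ contribute
\[
T=E_1E_3+E_2E_4-E_1E_4-E_2E_3=(E_1-E_2)(E_3-E_4)
\]
to $Z_d$. All other common-neighbor indicators use disjoint sets of other edges, so it suffices to represent $T$.

Let $x_\pm$, $y_\pm$ and $t_\pm$ be the probabilities that $E_1-E_2$, $E_3-E_4$ and $T$ equal $\pm1$. By Cauchy--Schwarz, $\sqrt{x_+}+\sqrt{x_-}=\sqrt{e_1(1-e_2)}+\sqrt{(1-e_1)e_2}\le1$, and likewise for $y_\pm$. Since $t_\pm=x_+y_\pm+x_-y_\mp$,
\[
\sqrt{t_+}+\sqrt{t_-}\le(\sqrt{x_+}+\sqrt{x_-})(\sqrt{y_+}+\sqrt{y_-})\le1 .
\]
Thus $\Pr[T=0]\ge2\sqrt{t_+t_-}$, and the polynomial $\E[\zeta^{T+1}]$ has only real, nonpositive roots. It therefore factors as $(1-p_*+p_*\zeta)(q_*+(1-q_*)\zeta)$ with $p_*,q_*\in[0,1]$. Finally, $p_*-q_*=\E[T]=(e_1-e_2)(e_3-e_4)>0$.
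\end{proof}

For $0<\theta<\pi$ and $0\le x\le1$, let $h_\theta(x)=\arg(1-x+xe^{i\theta})\in[0,\theta]$. Then
\begin{equation}\label{eq:hprime}
h_\theta'(x)=\frac{\sin\theta}{|1-x+xe^{i\theta}|^2},\qquad |1-x+xe^{i\theta}|^2=1-2x(1-x)(1-\cos\theta).
\end{equation}
So $h_\theta$ is strictly increasing, and it is convex on $[0,\frac12]$. It takes the values $0,\theta/2,\theta$ at $0,\frac12,1$, and hence $h_\theta(x)\le2\theta x$. The characteristic function of a sum as in Lemma~\ref{lem:indep} has argument
\[
\Psi(\theta)=\sum_i\bigl(h_\theta(p_i)-h_\theta(q_i)\bigr),
\]
which we call the \emph{phase} of the sum.

\begin{lemma}[Positive phase]\label{lem:phase}
Let $Z=\sum_i(\xi_i-\xi_i')$, where the Bernoulli variables are independent, their means $p_i,q_i$ are summable, and infinitely many $q_i$ are positive. If $\Psi>0$ on $(0,\pi)$, then $P_1>P_{-1}$ and $A(Z)>\frac12$.
\end{lemma}
\begin{proof}
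The function $G(\zeta)=\sum_jP_j\zeta^j=\prod_i(1-p_i+p_i\zeta)(1-q_i+q_i/\zeta)$ is analytic for $\zeta\ne0$ and has no zeros in the upper half-plane. There it has the continuous argument
\[
\Psi(r,\theta)=\sum_i\Bigl(h_\theta\bigl(p_i^{[r]}\bigr)-h_\theta\bigl(q_i^{[1/r]}\bigr)\Bigr)\quad\text{at }\zeta=re^{i\theta},\qquad x^{[r]}=\frac{xr}{1-x+xr}.
\]
In the same half-plane, inspection of the individual terms shows that
\[
M(\zeta)=\frac{\zeta G'(\zeta)}{G(\zeta)}=\sum_i\Bigl(\frac{p_i\zeta}{1-p_i+p_i\zeta}-\frac{q_i}{q_i+(1-q_i)\zeta}\Bigr)
\]
has positive imaginary part. Hence $r\,\partial_r\Psi=\im M>0$.

For $r\le1$ we have $\Psi(r,\theta)\le2\theta\sum_ip_i-\frac\theta2\,\#\{i:q_i^{[1/r]}\ge\frac12\}$. So there is an $r_0\in(0,1)$ with $\Psi(r_0,\theta)<0$ for all $\theta$. As $\Psi(1,\theta)>0$, there is a unique $r(\theta)\in(r_0,1)$ with $\Psi(r(\theta),\theta)=0$, and it is smooth by the implicit function theorem. Along the curve $\zeta(\theta)=r(\theta)e^{i\theta}$, the function $\Gamma(\theta)=G(\zeta(\theta))$ is real and positive. Differentiation gives $r'/r+i=(\Gamma'/\Gamma)/M$. Taking imaginary parts and using $\im(1/M)<0$, we find $\Gamma'<0$.

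The function $(\zeta+1/\zeta)G'(\zeta)$ has real Laurent coefficients and residue $P_1-P_{-1}$. In the upper half-plane it has a primitive equal to $(P_1-P_{-1})\log\zeta$ plus a Laurent series with real coefficients. Uniformly for $r_0\le r\le1$, the imaginary part of this primitive tends to $0$ as $\theta\to0$ and to $\pi(P_1-P_{-1})$ as $\theta\to\pi$. Integrating along the curve gives
\[
\pi(P_1-P_{-1})=\int_0^\pi\Bigl(r(\theta)-\frac1{r(\theta)}\Bigr)\sin\theta\;\Gamma'(\theta)\,d\theta>0 .
\]

Now add to $Z$ an independent difference of two fair Bernoulli variables. This leaves the phase unchanged and, by~\eqref{eq:step}, strictly lowers the accuracy. Repeating the step drives the accuracy to $\frac12$ by the central limit theorem. Hence $A(Z)>\frac12$.
\end{proof}

To use this criterion, we compare pairs of consecutive lengths. Put $p_s^{(n)}=f(s)f(s-n)$ for $n\ge2$. Let $H$ be convex, strictly increasing and Lipschitz on $[0,1]$, with $H(0)=0$. For a lattice line $\ell$ parallel to the axis, define
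\[
D_\ell(n,H)=\sum_{s\in\ell}\Bigl(H\bigl(p^{(n)}_s\bigr)-H\bigl(p_s^{(n+1)}\bigr)\Bigr).
\]
The terms are $O(|s|^{-2\alpha-1})$, so the series converges absolutely. Shifting either of the two sequences along $\ell$ does not change its value, because both sequences tend to zero.

\begin{lemma}[Shorter pairs dominate]\label{lem:dom}
\leavevmode
\begin{enumerate}
\item[(a)] If $\ell$ is not the axis, then $D_\ell(n,H)\ge0$.
\item[(b)] If $\ell$ is the axis and $(2n)^\alpha>3$, then $D_\ell(n,\mathrm{id})>0$.
\item[(c)] If $\ell$ is the axis, $\alpha\ge\frac12$ and $n\ge3$, then $D_\ell(n,H)>H(p^{(n)}_{-g})-H(p^{(n+1)}_{-g})$ for all $g\ge1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) On $\ell$, the function $f$ is an even function $F(x)$ of the first coordinate, decreasing in $|x|$. Pair each $x\le n$ with $x'=2n+1-x$. Then $F(x)\ge F(x')$, and
\[
y:=F(x-n)=F(x'-n-1)\ \ge\ y':=F(x-n-1)=F(x'-n).
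\]
By convexity, $J(t)=H(ty)-H(ty')$ is nondecreasing. The pair contributes $J(F(x))-J(F(x'))\ge0$.

(b) The pairing fails on the axis because $f(0)=0$. Let $F(x)=\max(|x|,1)^{-\alpha}$ and $W_r=F(r)-F(r+1)$, so that $F=\sum_{r\ge1}W_r\mathbf 1_{[-r,r]}$ on $\Z$. The sequence $(W_r)_{r\ge1}$ is positive, decreasing and convex. By telescoping,
\begin{align}
D_\ell(n,\mathrm{id})+2W_n&=\sum_xF(x)\bigl(F(x-n)-F(x-n-1)\bigr)\notag\\
&=\sum_{r\ge1}W_r\bigl(F(r-n)-F(r+n+1)\bigr).\label{eq:layers}
\end{align}
All terms of the last sum are nonnegative. Those with $|r-n|\le1$ add up to at least $3W_n(1-(2n)^{-\alpha})>2W_n$.

(c) Replacing $H(x)$ by $H(x^{2\alpha})$, we may assume that $\alpha=\frac12$. We first show that
\begin{equation}\label{eq:margin}
D_\ell(n,\mathrm{id})>W_n .
\end{equation}
For $n\ge5$, by convexity of $(W_r)$, the terms of~\eqref{eq:layers} with $|r-n|\le3$ add up to at least
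\[
W_n\bigl(3+2/\sqrt2+2/\sqrt3-7/\sqrt8\bigr)>3W_n .
\]
For $n=3$ the terms with $r\le4$ add up to more than $0.235>3W_3$, and for $n=4$ they add up to more than $0.177>3W_4$. This proves~\eqref{eq:margin}.

Let $D(t)$ be the axis sum for the function $x\mapsto(x-t)_+$. Put $x_j=(j(j+n))^{-1/2}$ and $y_j=(j(j+n+1))^{-1/2}$. Separating the nodes between the endpoints from the rest gives
\begin{align*}
D(t)&=I(t)+2\sum_{j\ge1}\bigl((x_j-t)_+-(y_j-t)_+\bigr),\\
I(t)&=\sum_{s=1}^{n-1}\bigl(p_s^{(n)}-t\bigr)_+-\sum_{s=1}^{n}\bigl(p_s^{(n+1)}-t\bigr)_+ .
\end{align*}
Let $\tilde D(t)=D(t)-(x_g-t)_++(y_g-t)_+$. The smallest of $p^{(n+1)}_1,\dots,p^{(n+1)}_n$ is $t_0=p^{(n+1)}_{s_0}$, where $s_0=\lceil n/2\rceil$. The others satisfy $p_s^{(n+1)}\le p_s^{(n)}$ for $s<s_0$ and $p_s^{(n+1)}\le p_{s-1}^{(n)}$ for $s>s_0$. Hence $\tilde D(t)\ge0$ for $t\ge t_0$, while $I(t)=I(0)+t$ for $0\le t\le t_0$.

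Next, $(x_j+x_{j+1})/y_j=\sqrt{1+1/(j+n)}+\sqrt{1-1/(j+1)}\le2$. Since $\min(\cdot,t)$ is concave and nondecreasing, it follows that
\[
2\sum_{j\ge1}\bigl(\min(x_j,t)-\min(y_j,t)\bigr)\le\sum_{j\ge1}\bigl(\min(x_j,t)-\min(x_{j+1},t)\bigr)\le t .
\]
As $(x-t)_+=x-\min(x,t)$, we get $D(t)\ge D(0)$ for $t\le t_0$. Also $x_g-y_g=g^{-1/2}W_{n+g}\le W_n$, so~\eqref{eq:margin} gives $\tilde D>0$ on $[0,t_0]$.

Finally, write $H(x)=\int(x-t)_+\,d\lambda(t)$ with $\lambda$ a finite positive measure on $[0,1)$. It charges $[0,t_0)$ because $H(t_0)>0$. Thus $\int\tilde D\,d\lambda>0$, which is the claim.
\end{proof}

The spare term in part (c) will pay for the dependence between $X_d$ and $Y_d$.

\subsection{The distant fringe}

A single distant node can favor either pair, but the first-order effects cancel over a shell. What remains is measured by
\begin{equation}\label{eq:K}
K=\frac{\alpha(b-a)}{2k}\bigl(2\alpha c+(\alpha+2-k)g\bigr).
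\end{equation}
Since $0<g<2c$, we have $K>0$ whenever $\alpha\ge k/2-1$, that is, whenever $\gamma\le2$. An \emph{orbit} will mean an orbit of $\Z^k$ under signed permutations of the coordinates. Each $V_d$ is a union of orbits.

\begin{lemma}[Signal of an orbit]\label{lem:orbit}
For $|s|\ge2c$, both $p_s$ and $q_s$ equal $|s|^{-2\alpha}(1+O(c/|s|))$, and the average of $p_s-q_s$ over the orbit of $s$ is $(K+O(c^3/|s|))\,|s|^{-2\alpha-2}$. The implied constants depend only on $k$ and $\alpha$. If $\gamma<2$, then $\mu_d$ converges to a limit $\mu_\infty>0$.
\end{lemma}
\begin{proof}
Let $t=s_1/|s|$. For $x,y\in[-c,c]$, Taylor expansion shows that $|s|^{2\alpha}f(s-x)f(s-y)$ equals
\[
1+\frac{\alpha t(x+y)}{|s|}+\frac{\alpha}{2|s|^2}\Bigl(\bigl((\alpha+2)t^2-1\bigr)(x^2+y^2)+2\alpha t^2xy\Bigr)+O\Bigl(\frac{c^3}{|s|^3}\Bigr).
\]
Over an orbit, $t$ averages to $0$ and $t^2$ averages to $1/k$. The identities $u^2+v^2-w^2-z^2=(b-a)g$ and $uv-wz=(b-a)c$ then give the constant $K$.

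Averaging $p_s-q_s$ over the reflection $s_1\mapsto-s_1$ alone already gives $O(|s|^{-2\alpha-2})$, which is summable over $\Z^k$ if $\gamma<2$. So $\mu_d$ converges, and its limit may be computed line by line:
\[
\mu_\infty=\sum_\ell\sum_{s\in\ell}(p_s-q_s)=\sum_\ell\sum_{n=a}^{b-1}D_\ell(n,\mathrm{id}).
\]
Assumption~\eqref{eq:assume} gives $(2a)^\alpha>3$, so this is positive by Lemma~\ref{lem:dom}(a) and (b).
\end{proof}

For the rest of this subsection the candidate pairs are fixed and $d\to\infty$. Let $\omega$ be the surface area of the unit sphere in $\mathbb R^k$, with $\omega=2$ for $k=1$. Put $B_d=\sum_{s\in V_d\setminus\{0\}}|s|^{-2\alpha-2}$ and $\beta_d=B_{d+1}-B_d>0$. By Lemma~\ref{lem:orbit},
\begin{equation}\label{eq:incr}
\delta_d=(K+o(1))\beta_d,\qquad \eta_d=(2+o(1))R^2\beta_d .
\end{equation}
Comparison of lattice sums with integrals gives
\begin{equation}\label{eq:growth}
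\sigma_d^2\sim\begin{cases}\sigma_\infty^2&\gamma<0,\\2\omega\log R&\gamma=0,\\2\omega R^\gamma/\gamma&\gamma>0,\end{cases}
\qquad
B_d\sim\begin{cases}B_\infty<\infty&\gamma<2,\\\omega\log R&\gamma=2,\\\omega R^{\gamma-2}/(\gamma-2)&\gamma>2,\end{cases}
\end{equation}
and $\mu_d=(K+o(1))B_d$ for $\gamma\ge2$. A shell $V_{d+1}\setminus V_d$ has $O(R^{k-1})$ nodes, so $\eta_d=O(R^{\gamma-1})=o(\sigma_d^2)$.

When $\gamma\ge0$, the variable $Z_d$ is a sum of bounded independent terms with diverging variance. With $\Phi$ the standard normal distribution function, the central limit theorem gives
\begin{equation}\label{eq:clt}
A_d-\Phi(\mu_d/\sigma_d)\to0 .
\end{equation}
This is too coarse to determine the sign of $A_{d+1}-A_d$, so we estimate that difference directly.

\begin{lemma}[Effect of one shell]\label{lem:shell}
If $0\le\gamma<4$, then
\[
\sqrt{2\pi}\,\sigma_d\,(A_{d+1}-A_d)=\delta_d-\frac{\mu_d\eta_d}{2\sigma_d^2}+o(\mathcal E_d),\qquad \mathcal E_d=\beta_d+\frac{B_d\eta_d}{\sigma_d^2}.
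\]
\end{lemma}
\begin{proof}
We drop the subscript $d$. Let $\varphi$ and $\chi$ be the characteristic functions of the independent variables $Z_d$ and $Z_{d+1}-Z_d$, and let $\Psi$ and $\psi$ be their phases. For integers $j$ we have $\int_0^\pi\sin(j\theta)\cot(\theta/2)\,d\theta=\pi\operatorname{sgn}j$. Therefore
\begin{equation}\label{eq:fourier}
A_{d+1}-A_d=\frac1{2\pi}\int_0^\pi|\varphi|\Bigl[|\chi|\bigl(\sin(\Psi+\psi)-\sin\Psi\bigr)-(1-|\chi|)\sin\Psi\Bigr]\cot\frac\theta2\,d\theta .
\end{equation}

By~\eqref{eq:hprime}, uniformly in $\theta$, the function $x\mapsto h_\theta(x)-\theta x$ is $O(\theta^3)$ on $[0,1]$, and its first two derivatives are $O(\theta^3)$ on $[0,\frac14]$. On each distant orbit, expand this function to first order about $|s|^{-2\alpha}$ and subtract its values at $q_s$ from those at $p_s$. By Lemma~\ref{lem:orbit}, the linear terms average to $O(\theta^3|s|^{-2\alpha-2})$, and the remainders are $O(\theta^3|s|^{-4\alpha-2})$. The finitely many other indices contribute $O(\theta^3)$. Hence, on $(0,\pi)$,
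\[
\Psi=\mu\theta+O(B\theta^3),\qquad\psi=\delta\theta+O(\beta\theta^3),\qquad\text{with }\mu=O(B),\quad\delta=O(\beta).
\]
Also by~\eqref{eq:hprime}, $|\varphi|\le\exp(-2\sigma^2\theta^2/\pi^2)$ and $0\le1-|\chi|\le\eta\theta^2$.

Substitute $\theta=t/\sigma$. By~\eqref{eq:growth} and $\gamma<4$, we have $B+\beta=o(\sigma)$. So for fixed $t$, both phases tend to zero. Moreover, $|\varphi|\to e^{-t^2/2}$ and $1-|\chi|\sim\eta\theta^2/2\to0$. The integrand of~\eqref{eq:fourier} is thus
\[
2e^{-t^2/2}\Bigl(\delta-\frac{\mu\eta t^2}{2\sigma^2}\Bigr)+o(\mathcal E).
\]
It is also $O\bigl(\mathcal E(1+t^2)e^{-2t^2/\pi^2}\bigr)$ uniformly for $0<t<\pi\sigma$. Divide by $\mathcal E$ and apply dominated convergence, using $\int_0^\infty e^{-t^2/2}dt=\int_0^\infty t^2e^{-t^2/2}dt=\sqrt{\pi/2}$.
\end{proof}

We can now prove the main result.

\begin{theorem}[Distant fringe lowers accuracy]\label{thm:main}
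Let $\alpha\ge k/2-1$. For all candidate pairs satisfying~\eqref{eq:assume}, there is a $D$ such that
\[
A_d>A_{d+1}>\tfrac12\qquad\text{and}\qquad\snr{Z_d}>\snr{Z_{d+1}}>0\qquad\text{for all }d\ge D .
\]
In particular, both are maximized at a finite $d$. The limit of $A_d$ exceeds $\frac12$ if $\alpha>k/2$ and equals $\frac12$ otherwise.
\end{theorem}
\begin{proof}
\emph{The SNR.} Here $\gamma\le2$ and $K>0$. By Lemma~\ref{lem:orbit} and~\eqref{eq:growth}, $\mu_d$ is eventually positive and of the same order as $B_d$, and $\mu_dR^2/\sigma_d^2\to\infty$. By~\eqref{eq:incr}, both $\beta_d$ and $\delta_d$ are then $o(\mu_d\eta_d/\sigma_d^2)$. Consequently,
\[
\sigma_{d+1}\bigl(\snr{Z_{d+1}}-\snr{Z_d}\bigr)=\delta_d-\mu_d\Bigl(\sqrt{1+\eta_d/\sigma_d^2}-1\Bigr)\sim-\frac{\mu_d\eta_d}{2\sigma_d^2}<0 .
\]

\emph{Accuracy for $\alpha\le k/2$.} The same estimates and Lemma~\ref{lem:shell} show that $A_{d+1}<A_d$ for large $d$. Since $\mu_d/\sigma_d\to0$, the limit is $\frac12$ by~\eqref{eq:clt}.

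\emph{Accuracy for $\alpha>k/2$.} We claim that $Z_\infty$ has positive phase. Fix $\theta$, write $h=h_\theta$, and let $\Lambda_n=\sum_{s\in\Z^k\setminus\{-g\}}h(p_s^{(n)})<\infty$. Since $p_w=p^{(a)}_{-g}$ and $q_v=p^{(b)}_{-g}$, Lemma~\ref{lem:indep} gives
\[
\Psi(\theta)=\Lambda_a-\Lambda_b+\bigl(h(q_u)-h(p_z)\bigr)+\bigl(h(p_*)-h(q_*)\bigr).
\]
Both bracketed terms are positive, as $q_u=e_1e_4>e_2e_4=p_z$ and $p_*>q_*$. So it suffices to show that $\Lambda_n>\Lambda_{n+1}$ for all $n\ge a$.

Let $H$ agree with $h$ on $[0,\frac12]$ and continue along the tangent line. If $n\ge3$, then all $p^{(n)}_s$ and $p_s^{(n+1)}$ are at most $(n-1)^{-\alpha}$. This is at most $\frac12$ by~\eqref{eq:assume}; for $\alpha<1$, use $(a-1)^\alpha\ge a^\alpha-1$. We may thus replace $h$ by $H$, and Lemma~\ref{lem:dom}(a) and (c) give $\Lambda_n>\Lambda_{n+1}$.

If $n=2$, then $\alpha\ge1$. The probabilities off the axis are again at most $\frac12$, so Lemma~\ref{lem:dom}(a) covers those lines. On the axis, the nodes between the endpoints contribute $h(1)=2h(\frac12)$ to $\Lambda_2$ and $2h(2^{-\alpha})\le2h(\frac12)$ to $\Lambda_3$. The remaining terms are matched by $(j(j+2))^{-\alpha}>(j(j+3))^{-\alpha}$. This proves the claim.

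By Lemma~\ref{lem:phase}, $A_\infty>\frac12$, and the law of $Z_\infty$ satisfies $P_1>P_{-1}$. Now add the nodes of $V_{d+1}\setminus V_d$ one at a time. Every intermediate difference of counts is within total variation distance $\sum_{s\notin V_d}(p_s+q_s)=o(1)$ of $Z_\infty$. Also $p_s/q_s\to1$ and $q_s\to0$. By~\eqref{eq:step}, adding $s$ changes the accuracy by
\[
\tfrac12q_s\bigl(P_{-1}-P_1+o(1)\bigr),
\]
uniformly over the shell. This is negative for large $d$, and $A_d\to A_\infty$.
\end{proof}

For $\alpha>k/2$, the last step does not depend on the order in which nodes arrive: once a certain finite set is included, each further node hurts. The next theorem shows that the range of exponents in Theorem~\ref{thm:main} cannot be enlarged.

\begin{theorem}[Smaller exponents]\label{thm:below}
Let $\alpha<k/2-1$. Both signs of $K$ occur among candidate pairs satisfying~\eqref{eq:assume}. If $K\ne0$, then $A_d-\frac12$ has the sign of $K$ for large $d$, and the following hold.
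\begin{enumerate}
\item[(a)] If $\alpha>k/2-2$, then $A_d$ is eventually strictly monotone and tends to $\frac12$.
\item[(b)] If $\alpha=k/2-2$, then $A_d\to\Phi\bigl(K\sqrt{\omega/2}\bigr)$.
\item[(c)] If $\alpha<k/2-2$, then $A_d\to1$ for $K>0$ and $A_d\to0$ for $K<0$.
\end{enumerate}
\end{theorem}
\begin{proof}
Taking $g=1$, $b=a+1$ and $a$ large gives $K>0$. Fixing $a,b$ and taking $c$ large gives $K<0$. Since $\gamma>2$, \eqref{eq:incr} and~\eqref{eq:growth} yield
\[
\frac{\mu_d}{\sigma_d}\sim\frac{K\sqrt{\omega\gamma/2}}{\gamma-2}\,R^{\gamma/2-2},\qquad
\delta_d-\frac{\mu_d\eta_d}{2\sigma_d^2}=\Bigl(\frac{K(\gamma-4)}{2(\gamma-2)}+o(1)\Bigr)\beta_d,\qquad \mathcal E_d=O(\beta_d).
\]
The three limits follow from~\eqref{eq:clt}. In case (a) we have $\gamma<4$, and Lemma~\ref{lem:shell} shows that $A_{d+1}-A_d$ eventually has the sign of $-K$.
\end{proof}

\subsection{The optimal amount of fringe}

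We now fix $\alpha>k/2$ and let the core grow, with
\begin{equation}\label{eq:regime}
c\to\infty,\qquad a/c\to a_0,\qquad b/c\to b_0,\qquad 0<a_0<b_0 .
\end{equation}
This is the scale of the lengths when $v$ and $w$ are drawn uniformly at random. In this regime $K\asymp c^2$.

Let $m(n)=\sum_{s\in\Z^k}p_s^{(n)}$, so that $\mu_\infty=m(a)-m(b)$. The balls of radius $\epsilon n$ about $0$ and $n$ contribute $2(1+O(\epsilon))n^{-\alpha}\sum_{|s|\le\epsilon n}f(s)$ to $m(n)$, and the rest is $n^\gamma$ times a convergent Riemann sum. Letting $n\to\infty$ and then $\epsilon\to0$, we obtain
\[
m(n)\sim\begin{cases}
n^{\gamma}\int_{\mathbb R^k}|x|^{-\alpha}\,|x-(1,0,\dots,0)|^{-\alpha}\,dx& k/2<\alpha<k,\\
2\omega n^{-k}\log n&\alpha=k,\\
2n^{-\alpha}\sum_{s}f(s)&\alpha>k.
\end{cases}
\]
With $\nu=m(a)+m(b)$, all three cases give
\begin{equation}\label{eq:sparse}
\nu\to0,\qquad\mu_\infty\asymp\nu,\qquad c^\gamma=O(\nu),\qquad\nu^2=o(c^\gamma).
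\end{equation}

\begin{theorem}[Location of the optimum]\label{thm:opt}
Let $\alpha>k/2$ and assume~\eqref{eq:regime}. Every maximizer $d^*$ of $A_d$ satisfies
\[
d^*\sim\sqrt{K/\mu_\infty}\asymp\begin{cases}c^{1+\alpha-k/2}&k/2<\alpha<k,\\c^{1+k/2}/\sqrt{\log c}&\alpha=k,\\c^{1+\alpha/2}&\alpha>k.\end{cases}
\]
Every maximizer $d^\dagger$ of $\snr{Z_d}$ is $O(c)$, and $A_{d^\dagger}<A_\infty<A_{d^*}$ for large $c$.
\end{theorem}
\begin{proof}
Let $N_p=\sum_{s\notin V_d}p_s$ and $N_q=\sum_{s\notin V_d}q_s$. Put $N=N_p+N_q\le\nu$ and $\Delta=N_p-N_q$, and let $P_j=\Pr[Z_d=j]$.

As in Lemma~\ref{lem:indep}, $Z_d$ is the sum of $T$ and one term for each other node. These summands are independent and lie in $\{-1,0,1\}$. The number $J$ of nonzero ones satisfies $\E[J]\le\nu$ and $\E[J(J-1)]\le\nu^2$. Hence
\[
\sigma_d^2\le\nu,\qquad P_0\ge1-\nu,\qquad P_1-P_{-1}=\mu_d+O(\nu^2)=\mu_\infty-\Delta+O(\nu^2).
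\]
The variable $Z_\infty-Z_d$ is independent of $Z_d$. Up to errors $O(N^2)$, it equals $1$ with probability $N_p$, equals $-1$ with probability $N_q$, and vanishes otherwise. So~\eqref{eq:step} gives, uniformly in $d$,
\begin{align}
2(A_d-A_\infty)&=N_q(P_1-P_{-1})-\Delta(P_0+P_{-1})+O(N^2)\notag\\
&=(1+o(1))\,\mu_\infty N_q-(1+o(1))\,\Delta+O(N^2).\label{eq:gain}
\end{align}
Let $d$ depend on $c$. Passing to subsequences, we need only consider two cases.

\emph{Case 1: $R=O(c)$.} Since $q_{-s}=f(s-u)f(s+w)$, we have
\[
\Delta=\sum_s\lambda(s)\bigl(f(s-v)-f(s+w)\bigr),\qquad\lambda(s)=f(s-u)\,\mathbf 1\{|s|>R\}.
\]
The reflection $s\mapsto s'$ in the hyperplane $s_1=-g/2$ preserves $\Z^k$ and exchanges $v$ and $-w$. Thus
\begin{equation}\label{eq:reflect}
\Delta=\sum_{s_1<-g/2}\bigl(\lambda(s)-\lambda(s')\bigr)\bigl(f(s-v)-f(s+w)\bigr).
\end{equation}
For the nodes in this sum, $|s'|<|s|$, and with $\tau=-g/2-s_1>0$,
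\[
|s'-u|^2-|s-u|^2=2(a+b)\tau,\qquad|s+w|^2-|s-v|^2=2(b-a)\tau .
\]
Terms with $|s|\le R$ vanish. In the others, the first factor is at least $f(s-u)-f(s'-u)>0$, and the second is positive. There are $\Omega(c^k)$ nodes with $s_1\le-2R$ and $|s|\le4R$. For these, $\tau\ge R$, and both factors are $\Omega(c^{-\alpha})$ by the mean value theorem. Hence $\Delta=\Omega(c^\gamma)$. The other terms of~\eqref{eq:gain} are $O(\nu^2)=o(c^\gamma)$, so $A_d<A_\infty$ for large $c$.

\emph{Case 2: $R/c\to\infty$.} Lemma~\ref{lem:orbit} gives $N_p\sim N_q\sim\omega R^\gamma/|\gamma|$ and $\Delta\sim K\omega R^{\gamma-2}/(2+|\gamma|)$. In particular, $N=o(c^\gamma)=o(\mu_\infty)$. Put $R_*=\sqrt{K/\mu_\infty}$ and $t=R/R_*$. Then~\eqref{eq:gain} becomes
\[
\frac{2(A_d-A_\infty)}{\omega\mu_\infty R_*^\gamma}=(1+o(1))\frac{t^\gamma}{|\gamma|}-(1+o(1))\frac{t^{\gamma-2}}{2+|\gamma|}.
\]
The right side tends to $-\infty$ if $t\to0$ and to $0$ if $t\to\infty$. The function $t^\gamma/|\gamma|-t^{\gamma-2}/(2+|\gamma|)$ has derivative $t^{\gamma-3}(1-t^2)$, so its unique maximum is at $t=1$, where it is positive. Since $R_*/c\to\infty$, the choice $d=\lfloor R_*\rfloor$ belongs to Case 2 and has $t\to1$. The two cases together give $A_{d^*}>A_\infty$ and $d^*\sim R_*$.

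In Case 2 we also have $\mu_d\sim\mu_\infty$, $\delta_d=o(\eta_d)$ and $\eta_d\le N=o(\mu_\infty)$. By~\eqref{eq:sparse}, for large $c$,
\[
(1+\delta_d/\mu_d)^2=1+o(\eta_d/\nu)<1+\eta_d/\sigma_d^2 ,
\]
so $\snr{Z_{d+1}}<\snr{Z_d}$. Therefore $d^\dagger=O(c)$, and Case 1 gives $A_{d^\dagger}<A_\infty$.
\end{proof}

For $k=\alpha=1$ we have $K=(b-a)(3c-a-b)$ and $\mu_\infty\sim4(b-a)\log c/(ab)$. The best fringe in the original model is therefore
\[
d^*\sim\frac12\sqrt{\frac{ab\,(3c-a-b)}{\log c}} .
\]

\head{The role of ties.}
The objective that motivates the SNR in~\cite{BK19} is $\Pr[Z_d>0]$, which scores every tie as an error. That objective has no finite maximizer in the regime of Theorem~\ref{thm:opt}. Indeed, \eqref{eq:reflect} shows that $N_q\le N_p$ for every $d$, so for large $c$ and all $d$,
\[
\Pr[Z_\infty>0]-\Pr[Z_d>0]=N_pP_0-N_qP_1+O(N^2)=N_p\bigl(1-O(\nu)\bigr)>0 .
\]
Under that scoring, distant nodes earn credit just for breaking ties, which a coin does equally well. This is why we work with $A_d$.

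\subsection{The nearest fringe}

It remains to prove the inequality that is assumed in~\cite{BK19}. Here the core can have any size.

\begin{theorem}[The first fringe nodes raise the SNR]\label{thm:first}
If $k=\alpha=1$, then $\snr{Z_0}<\snr{Z_1}$ for all candidate pairs.
\end{theorem}
\begin{proof}
Write $\mu,\sigma,\delta,\eta$ for the values at $d=0$. Put $L=2c\ge a+b+1$, $p=1/(a+1)$ and $q=1/(b+1)$. Note that
\begin{equation}\label{eq:pq}
\frac{p^2+q^2}2\ge pq=\frac{p+q}{a+b+2}\ge\frac{p+q}{L+1}.
\end{equation}

\emph{Increments.} The two new nodes add indicators with means $p,p'$ to $X_0$ and $q,q'$ to $Y_0$, where
\[
p'=\frac1{(L+1)(L+1-a)}\le\frac q{L+1},\qquad q'=\frac1{(L+1)(L+1-b)}\le\frac p{L+1},\qquad q'-p'\le\frac{p-q}{L+1}.
\]
Using~\eqref{eq:pq}, we get
\begin{equation}\label{eq:first}
\delta\ge\frac{L(p-q)}{L+1}>0,\qquad\eta\le p+q-p^2-q^2+\frac{p+q}{L+1}\le\frac{L(p+q)}{L+1}.
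\end{equation}
The theorem is immediate if $\mu\le0$. Otherwise we must show that
\begin{equation}\label{eq:goal}
(1+\delta/\mu)^2>1+\eta/\sigma^2 .
\end{equation}

\emph{Means.} The count for the pair of length $n\in\{a,b\}$ is a sum of independent indicators. The inner ones have means $1/(j(n-j))$ for $0<j<n$, and the outer ones have means $1/(j(j+n))$ for $1\le j\le L-n$. In terms of harmonic numbers, the total mean is $S(n)/n$, where
\[
S(n)=2\Hm_{n-1}+\Hm_n+\Hm_{L-n}-\Hm_L .
\]
Since $L-b>a$, we have $S(b)-S(a)\ge2(\Hm_{b-1}-\Hm_{a-1})\ge2(b-a)/(b-1)$. Also $S(a)\le2\Hm_{a-1}+\Hm_a\le2a$. Hence
\[
\frac{\E[Y_0]}q-\frac{\E[X_0]}p=\Bigl(1+\frac1b\Bigr)\bigl(S(b)-S(a)\bigr)-\frac{b-a}{ab}S(a)\ge0,
\]
and together with~\eqref{eq:first} this gives
\begin{equation}\label{eq:ratio}
\frac{\mu}{\E[X_0+Y_0]}\le\frac{p-q}{p+q}\le\frac\delta\eta .
\end{equation}
Keeping only three outer terms gives $\E[X_0]\ge\kappa_ap$ and $\E[Y_0]\ge\kappa_bq$, where
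\[
\kappa_n=\frac{2(n+1)\Hm_{n-1}}n+\sum_{j=1}^3\frac{n+1}{j(j+n)} .
\]
This sequence is increasing, and $\kappa_3,\kappa_4,\kappa_5,\kappa_6$ exceed $5.62$, $6.23$, $6.67$ and $7$, respectively.

\emph{Variances.} For $n\ge4$, the variance of the count is at least $\rho_n=(n-2)/(n-1)$ times its mean. For $n=3$ the same holds with $\rho_3=4/7$: the outer terms have total mean $x\ge2/5$, so the variance is at least $\frac12+\frac34x\ge\frac47(1+x)$. In the notation of Lemma~\ref{lem:indep}, $e_1\le p$, $e_2\le q$ and $e_4=1/L$. By~\eqref{eq:pq},
\begin{align*}
\operatorname{Cov}(X_0,Y_0)&=e_3e_4\bigl(e_1(1-e_1)+e_2(1-e_2)\bigr)+e_1e_2\bigl(e_3(1-e_3)+e_4(1-e_4)\bigr)\\
&\le\frac{p+q-p^2-q^2}L+\frac{pq}2\le\frac32pq .
\end{align*}

\emph{The case $a\ge3$.} Here $3pq\le(p+q)/3\le\E[X_0+Y_0]/15$. Thus $\sigma^2\ge(\frac47-\frac1{15})\E[X_0+Y_0]>\frac12\E[X_0+Y_0]$. Now~\eqref{eq:ratio} gives $\eta/\sigma^2<2\delta/\mu$, which implies~\eqref{eq:goal}.

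\emph{The case $a=2$.} Since $S(2)\le7/2$, the bound on $S(b)-S(2)$ gives $\mu\le(b-2)(7b-15)/(4b(b-1))$. Also
\[
\Var[X_0]\ge\frac34-\frac1{L-1}-\sum_{j\ge1}\frac1{j^2(j+2)^2}\ge0.61-q .
\]
With $p=1/3$ and $L\ge b+3$, the estimates above yield
\[
\frac\delta\mu\ge\frac{4b(b-1)(b+3)}{3(b+1)(b+4)(7b-15)},\qquad\frac\eta{\sigma^2}\le\frac{2/9+4q/3}{0.61+(\rho_b\kappa_b-2)q}.
\]
The first bound always exceeds $0.18$, because this is equivalent to $b(11b^2-140b+669)+1620>0$ and the quadratic has no real root. For $b\ge6$ we have $\rho_b\kappa_b\ge5.6$. We therefore obtain the following values.
\begin{center}
\begin{tabular}{lcccc}
\toprule
&$b=3$&$b=4$&$b=5$&$b\ge6$\\
\midrule
$\delta/\mu$ is at least&$0.28$&$0.215$&$0.197$&$0.18$\\
$\eta/\sigma^2$ is at most&$0.61$&$0.47$&$0.41$&$0.38$\\
\bottomrule
\end{tabular}
\end{center}
Each column satisfies~\eqref{eq:goal}.
\end{proof}

Combining Theorems~\ref{thm:main}, \ref{thm:opt} and~\ref{thm:first} gives the following.

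\begin{corollary}[Interior optima]
For $k=\alpha=1$ and all candidate pairs, the SNR attains its maximum, and only at values $0<d<\infty$. For every $k$ and every $\alpha>k/2$, the same holds for the accuracy in the regime~\eqref{eq:regime}, once $c$ is large.
\end{corollary}

\section{Discussion}

The model, the question and the SNR analysis for $k=\alpha=1$ are due to Benson and Kleinberg~\cite{BK19}, and we know of no earlier strengthening of their lattice theorem. Common neighbors are a standard link predictor~\cite{LK07,LZ11}, with theoretical support in Euclidean latent spaces~\cite{SCM11}, in small-world models~\cite{ACKS15} and, with degree weights, in hyperbolic graphs~\cite{SM26}. Those papers ask how well shared neighbors reveal distances, whereas we vary the set of observed nodes. Chan and Li~\cite{CL23} fit low-rank models to networks sampled around a core. The question of when one more noisy vote harms a majority also arises in work on optimal committee size~\cite{RLH22}, which uses one-step comparisons similar to~\eqref{eq:step}.

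Several of our tools are classical. Lemma~\ref{lem:indep} rests on the correspondence between real-rooted generating functions and Bernoulli sums, surveyed in~\cite{TT23}. For such sums, Darroch~\cite{D64} placed the mode within one of the mean, but this does not order $P_1$ and $P_{-1}$ when the mean is small. The curve in Lemma~\ref{lem:phase} is a path of steepest descent; curves on which a Laurent series is real also appear in the study of Toeplitz matrices~\cite{SS19}. Lemma~\ref{lem:dom}(c) is a weak majorization statement~\cite{MOA11}, and the pairings in Lemma~\ref{lem:dom}(a) and~\eqref{eq:reflect} are two-point rearrangements in the manner of~\cite{BT76}.

Our results confirm that the harm done by distant fringe nodes is a property of the predictions themselves. They also show that the SNR, although it detects this harm, can be a poor guide to how much data to keep. Some cases remain open. We have kept the collinear placement of the candidate pairs from~\cite{BK19}. We have not treated pairs that violate~\eqref{eq:assume}, or the case $K=0$ of Theorem~\ref{thm:below}. And while Theorem~\ref{thm:main} gives a finite optimum for cores of every size, we have located the optimum of the accuracy, and shown it to be nonzero, only for large cores with $\alpha>k/2$.

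\end{document}
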